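# THE OPTION VALUE OF WAITING: MINIMAX ROUTING FOR NONSTATIONARY LATENCY-TIERED SERVICES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When responses lose value with latency, a service that chooses when to answer also chooses how much is at stake. We ask how much this freedom can cost a router. We study latency-tiered routing under a hard premium budget, with a known discount kernel $g$ and arbitrary sequences of rewards and delays. The cost is the value of an optimal stopping problem. For a Gaussian random walk $S$, let $\mathrm{Am}_g(H)=\sup_{1\le\tau\le H}\mathbb E[g(\tau-1)|S_\tau|]$, the value of an American option discounted by $g$. With $K$ services of common price $c$, horizon $T$ and budget $B$, the minimax regret is
$$\sqrt{KT}+\Big(1-\frac{B}{cT}\Big)_+\mathrm{Am}_g(H)\sqrt{T\log K},\qquad H\approx T/\log K,$$
up to universal constants, for every kernel. Waiting is therefore free, in order, for power-law kernels that decay faster than $d^{-1/2}$. At $g(d)=(1+d)^{-1/2}$ and fixed $K$, the regret is $\Theta(\sqrt{T\log\log T})$. If services must quote their latency on submission, the American option is replaced by a European one and the iterated logarithm disappears. We also give an efficient algorithm that is near-optimal when the budget is scarce.

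## 1 INTRODUCTION

Anonymous (2026) introduced a model of LLM routing with two tiers per service. The premium tier answers at once and draws on a hard budget. The standard tier is free, but a delay $d$ postpones the feedback and multiplies the reward by $g(d)$. For independent, stationary outcomes, that paper proves regret $\widetilde O(\sqrt{KT}+K\Psi_g)$, where $\Psi_g$ is essentially $\sum_{d<T}g(d)$.

Without stationarity, the coupling between time and value raises a new question. A quick response can carry a large reward, but the router soon learns from it. A slow response keeps the router uninformed, but little depends on it. A service can also settle the fate of a pending request using events that occur after submission. *How much regret can be created by choosing when to answer?*

Existing bounds apply after a timeout. Discarding responses later than $d$ and using the algorithm of van der Hoeven & Cesa-Bianchi (2022) gives worst-case regret of order
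$$\sqrt{KT}+\min_{1\le d\le T}\big\{\sqrt{dT\log K}+Tg(d)\big\} \tag{1}$$
at zero budget. For the hyperbolic kernel $1/(1+d)$ and fixed $K$, this is $T^{2/3}$. We show that the correct order is $\sqrt T$.

Our starting point is that the posterior probability of each action being optimal is a martingale. The regret of posterior sampling on a request is controlled by the movement of this martingale between submission and response, discounted by $g$. The response time is a stopping time, so each pending request behaves like an American option on the router's beliefs. We make four contributions.

(1) We bound the minimax regret by $O(\sqrt{KT}+\theta\,\mathrm{Am}_g(H)\sqrt{T\log K})$ for all kernels, prices and budgets. Here $\theta$ is the fraction of requests that the budget cannot upgrade at the highest price.

(2) We prove a lower bound that matches up to universal constants when prices are equal or the budget is scarce. In general it matches up to the price ratio. This yields a necessary and sufficient test on $g$ for $O(\sqrt T)$ regret.

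(3) We show that latency quotes replace the optimal stopping time by the best deterministic time. Quotes can therefore reduce minimax regret by an unbounded factor.

(4) The optimal policy is obtained through minimax duality and is not efficient. We complement it with an efficient algorithm that runs one learner per latency scale.

**Related Work** *Adversarial delays.* For a fixed delay $d\le T/\log K$, the minimax regret has order $\sqrt{KT}+\sqrt{dT\log K}$ (Cesa-Bianchi et al., 2016; Zimmert & Seldin, 2020). Thune et al. (2019) use advance knowledge of variable delays, and Zimmert & Seldin (2020) obtain comparable guarantees without it. The closest work is van der Hoeven & Cesa-Bianchi (2022), which allows arm-dependent delays. None of these models ties the size of a reward to its delay.

*Delays that affect payoffs.* Lancewicki et al. (2021) treat reward-dependent delays. Schlisselberg et al. (2024; 2026) treat delays proportional to payoffs. These works, like Anonymous (2026), assume stochastic outcomes.

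*Bayesian duality and optimal stopping.* Analyses of Thompson sampling (Russo & Van Roy, 2016) were converted into adversarial bounds by Bubeck et al. (2015) and Lattimore & Szepesvári (2019). We follow that route, with a maximal inequality in place of the information ratio. Bounding a game's value by the variation of a posterior martingale is classical in repeated games (see Neyman, 2013). For the hyperbolic kernel, our stopping problem is a two-sided version of the $S_n/n$ problem of Chow & Robbins (1965).

## 2 PROBLEM FORMULATION

There are $K\ge2$ arms and $T\ge K$ rounds. In round $t$ the learner chooses $A_t\in\mathcal S=[K]\times\{\mathtt{Imm},\mathtt{Del}\}$. Costs are known: $C_{(i,\mathtt{Imm})}=c_i>0$ and $C_{(i,\mathtt{Del})}=0$. The budget is $B\ge0$, and $b=B/T$. The symbols $\lesssim,\gtrsim,\asymp$ hide universal constants.

**Reward and delay model.** The kernel $g:[0,\infty]\to[0,1]$ is known and nonincreasing, with $g(0)=1$. An unanswered request is worthless, so $g(\infty)=0$.

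**Assumption 1** (Oblivious, mode-invariant outcomes)**.** An arbitrary table $\omega=(R_{i,t},D_{i,t})_{i\le K,\,t\le T}$ with entries in $[0,1]\times[0,\infty]$ is fixed before play. The action values are $X_t(i,\mathtt{Imm})=R_{i,t}$ and $X_t(i,\mathtt{Del})=R_{i,t}\,g(D_{i,t})$.

**Decision and feedback timeline.** We use the clock of Anonymous (2026). The *lag* $L_t(a)$ is $1$ for an immediate action and $\lceil D_{i,t}\rceil+1$ for $a=(i,\mathtt{Del})$. Feedback on the chosen action becomes available for decision $t+L_t(A_t)$. It consists of $R_{i,t}$, together with $D_{i,t}$ in the delayed mode.

**Objective and benchmark.** A policy is *feasible* if it spends at most $B$ on every path. It is *paced* if it spends at most $bt$ in the first $t$ rounds, for every $t$. The benchmark is the best affordable mixture in hindsight:
$$\mathrm{Reg}(\pi,\omega)=\max_{x\in\Delta(\mathcal S):\,\langle x,C\rangle\le b}\ \sum_t\langle x,X_t\rangle-\mathbb E_\pi\sum_tX_t(A_t).$$
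Let $\mathrm{Reg}^*=\inf_{\pi\text{ feasible}}\sup_\omega\mathrm{Reg}(\pi,\omega)$. For i.i.d. tables, the expected benchmark is at least the fractional oracle of Anonymous (2026), so our upper bounds also hold in that model. We write
$$m=\lfloor\log_2K\rfloor,\qquad H=\lfloor T/m\rfloor,\qquad J=\lfloor\log_2H\rfloor,\qquad\theta=(1-b/c_{\max})_+ .$$

## 3 STRUCTURAL PROPERTIES OF THE OPTION VALUE AND THE BUDGET

**Option values.** Put $g_h=g(h-1)$ for integers $h\ge1$. Let $S_h$ be a random walk from zero with standard normal increments. Define
$$\mathrm{Am}_g(H)=\sup_{1\le\tau\le H}\mathbb E\big[g_\tau|S_\tau|\big],\qquad \mathrm{Eu}_g(H)=\max_{1\le h\le H}\mathbb E\big[g_h|S_h|\big],$$
where $\tau$ ranges over stopping times. Both values lie in $[\sqrt{2/\pi},\sqrt H]$.

Let $\phi_j=2^{j/2}g_{2^j}$. Sort $\phi_0,\dots,\phi_J$ as $\phi_{(1)}\ge\phi_{(2)}\ge\cdots$, and let $k(j)$ be the rank of $\phi_j$.

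**Theorem 1** (Explicit Option Values)**.** *We have $\mathrm{Eu}_g(H)\asymp\phi_{(1)}$ and*
$$\mathrm{Am}_g(H)\asymp\Gamma:=\max_{k\le J+1}\phi_{(k)}\sqrt{1+\log k}.$$

Appendix A.1 contains the proof. The expression $\Gamma$ is also the classical order of the expected maximum of independent Gaussian magnitudes with scales $\phi_j$ (see van Handel, 2017).

**Reduced tables.** Lags $1$ and $2$ form *class* $0$. For $j\ge1$, the lags in $(2^j,2^{j+1}]$ form class $j$. A request of class $j\ge1$ has delay greater than $2^j-1$. Hence, for every $j\ge0$, a request of class $j$ is worth at most $g_{2^j}$.

To *reduce* a table, replace each lag above $2^{J+1}$ by $\infty$ and its value by zero. Round all other values down to multiples of $1/T$, and keep only the lags and the resulting values $\bar X_t(a)$. There are finitely many reduced tables, and the learner can simulate their feedback.

**Budget guard.** For $b>0$, put $\beta=b\sqrt T$ and $\theta'=\min\{1,\theta+T^{-1/2}\}$. Let $\mathcal P$ be the convex set of $y\in\Delta(\mathcal S)$ satisfying
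$$y_a=0\text{ if }C_a>\beta,\qquad\sum_ay_aC_a(1+C_a/\beta)\le b,\qquad\sum_iy_{(i,\mathtt{Del})}\le\theta'.$$
Round $t$ is *open*, written $o_t=1$, if the credit $Q_t=b(t-1)-\sum_{s<t}C_{A_s}$ is at least $\beta$. Otherwise it is closed and $o_t=0$. A *guarded* policy samples from a member of $\mathcal P$ in open rounds and plays $(1,\mathtt{Del})$ in closed rounds. For $b=0$, all rounds are open, $\theta'=1$, and $\mathcal P$ consists of the distributions on delayed actions.

The guard adapts the credit rule of Anonymous (2026) and the skipping rule of Elumar et al. (2025). Define the reduced regret
$$\overline{\mathrm{Reg}}=\max_{y\in\mathcal P}\sum_t\langle y,\bar X_t\rangle-\mathbb E\sum_t\bar X_t(A_t).$$

**Proposition 1** (Budget Reduction)**.** *On every table: (1) every policy satisfies $\mathrm{Reg}\le\overline{\mathrm{Reg}}+1+\sqrt T+2\theta\phi_{(1)}\sqrt{mT}$; and (2) a guarded policy is paced and has at most $6\sqrt T$ closed rounds in expectation.*

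Appendix A.2 contains the proof.

## 4 ALGORITHM DESIGN

### 4.1 Guarded Posterior Sampling

For each reduced table $\omega$, fix a maximizer $y(\omega)\in\mathcal P$ of $\sum_t\langle y,\bar X_t\rangle$. Let $\mathcal F_t$ be the learner's information before decision $t$.

> **Algorithm 1** Guarded Posterior Sampling
>
> **Input:** a prior on reduced tables. In each round $t$:
> 1. Compute $P_t=\mathbb E[y(\omega)\mid\mathcal F_t]\in\mathcal P$.
> 2. If the round is open, draw $A_t\sim P_t$. Otherwise play $(1,\mathtt{Del})$.

On histories of prior probability zero, the algorithm plays $(1,\mathtt{Del})$.

### 4.2 Leader–Follower Routing

The efficient algorithm assigns a *follower* to each latency scale. A *leader* chooses the actions. The leader receives no rewards, only a penalty for disagreeing with the followers. This is an online use of exact penalties from consensus optimization.

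Let $j_0=\min\{J,\lceil\log_2K\rceil\}$. Follower $j_0$ handles classes $0,\dots,j_0$ and has cap $u_{j_0}=1$. For $j_0<j\le J$, follower $j$ handles class $j$ and has cap $u_j=g_{2^j}$. Followers with cap zero are dropped. The loss of follower $j$ is
$$\ell^j_t(a)=u_j-\bar X_t(a)\,\mathbf 1\{j\text{ handles the class of }L_t(a)\}\in[0,u_j].$$
For the chosen action, this loss is known after $h_j=2^{j+1}$ rounds. Set
$$\eta_j=\frac1{2u_j}\sqrt{\frac{\log 2K}{(h_j+K)T}},\qquad\eta=\frac1{\sum_ju_j}\sqrt{\frac{\log2K}T}.$$

> **Algorithm 2** Leader–Follower Routing
>
> In each round $t$:
> 1. Set $q_t^j(a)\propto\exp\big(-\eta_j\sum_{s\le t-h_j}\hat\ell^j_s(a)\big)$ for each follower.
> 2. Set $p_t=\arg\min_{p\in\mathcal P}\{\eta\sum_{s<t}\langle p,f_s\rangle+\sum_ap_a\log p_a\}$.
> 3. If the round is open, draw $A_t\sim p_t$. Otherwise play $(1,\mathtt{Del})$.
> 4. Put $I^j_t(a)=\mathbf 1\{p_t(a)>q^j_t(a)\}$ and $f_t=o_t\sum_ju_jI^j_t$.
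> 5. For use $h_j$ rounds later, define
> $$\hat\ell_t^j(a)=o_t\Big[\frac{\mathbf 1\{A_t=a\}\,\ell^j_t(a)}{\max\{p_t(a),q^j_t(a)\}}+u_j\big(1-I^j_t(a)\big)\Big].$$

The enlarged denominator is in the spirit of implicit exploration (Neu, 2015). A round takes $O(K\log T)$ operations and one entropic projection onto $\mathcal P$.

## 5 THEORETICAL ANALYSIS

**Hard-budget regret.** Posterior sampling pays at most the option value under every prior. Duality turns this into a worst-case guarantee.

**Theorem 2** (Option-Value Regret)**.** *Under every prior, Algorithm 1 has expected reduced regret at most a universal constant times*
$$\sqrt{KT}+\theta\,\mathrm{Am}_g(H)\sqrt{T\log K}.\tag{2}$$
*Moreover, some paced policy has $\mathrm{Reg}(\pi,\omega)$ at most a universal constant times (2) on every table.*

**Theorem 3** (Efficient Routing)**.** *Algorithm 2 is paced, and on every table*
$$\mathrm{Reg}\lesssim\Big(\sqrt K+\sum_{j=0}^J\phi_j\Big)\sqrt{T\log K}.$$

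Both theorems are proved in Appendix B. The sum $\sum_j\phi_j$ exceeds $\mathrm{Am}_g(H)$ by at most a factor $O(\log T)$.

**Lower bounds.** Conversely, the services can realize the option value by applying an optimal stopping rule to every request.

**Theorem 4** (Optimal-Stopping Lower Bound)**.** *For each $c\in\{c_{\min},c_{\max}\}$,*
$$\mathrm{Reg}^*\gtrsim\sqrt{KT}+\frac{c_{\min}}c\Big(1-\frac bc\Big)_+\mathrm{Am}_g(H)\sqrt{T\log K}.$$

**Corollary 1** (Minimax Regret)**.** *If all prices are equal, or if $b\le c_{\min}/2$, then $\mathrm{Reg}^*$ equals (2) up to universal constants. In general, it does so up to a further factor $c_{\max}/c_{\min}$. For fixed $K$, kernel, prices and $b<c_{\max}$, we have $\mathrm{Reg}^*=O(\sqrt T)$ if and only if*
$$\sum_{j\ge0}\exp(-\lambda/\phi_j^2)<\infty\quad\text{for some }\lambda>0,\tag{3}$$
*where terms with $\phi_j=0$ are zero.*

Condition (3) is an analogue of Kolmogorov's test for the law of the iterated logarithm. It holds when $g(d)$ has order $(d\log\log d)^{-1/2}$ and fails when $g(d)$ has order $d^{-1/2}$.

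**Quoted latencies.** Suppose now that the learner is told the lag of its chosen action at the end of the submission round.

**Theorem 5** (Quotes Make the Option European)**.** *With quotes, some paced policy has regret $\lesssim\sqrt{KT}+\theta\,\mathrm{Eu}_g(H)\sqrt{T\log K}$ on every table. At $B=0$, this is optimal up to universal constants.*

By Theorem 1, quotes reduce the zero-budget minimax regret by a factor of at most $O(\sqrt{1+\log(J+1)})$. The kernel $(1+d)^{-1/2}$ attains this factor for fixed $K$. Appendix C proves Theorems 4 and 5 and Corollary 1.

## 6 KERNEL EXAMPLES

The table evaluates Theorem 1. The last two columns give orders for fixed $K$ and $B=0$. Constants may depend on $\alpha$.

| Kernel $g(d)$ | $\mathrm{Am}_g(H)$ | Minimax regret | Timeout bound (1) |
|---|---|---|---|
| $e^{-\gamma d}$, $1/H\le\gamma\le1$ | $\gamma^{-1/2}$ | $\sqrt{T/\gamma}$ | $\sqrt{(T/\gamma)\log(e\gamma T)}$ |
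| $(1+d)^{-\alpha}$, $\alpha>1/2$ | $1$ | $\sqrt T$ | $T^{(1+\alpha)/(1+2\alpha)}$ |
| $(1+d)^{-1/2}$ | $\sqrt{\log\log H}$ | $\sqrt{T\log\log T}$ | $T^{3/4}$ |
| $(1+d)^{-\alpha}$, $0<\alpha<1/2$ | $H^{1/2-\alpha}$ | $T^{1-\alpha}$ | $T^{(1+\alpha)/(1+2\alpha)}$ |

In every row but the third, $\sum_j\phi_j$ has the order of its largest term. For $b\le c_{\min}/2$, Algorithm 2 then has the optimal delay term and loses only a factor $\sqrt{\log K}$ on the term $\sqrt{KT}$.

In the last row, the delay term of Theorem 2 is $O(T^{1-\alpha}(\log K)^\alpha)$. The stationary guarantee of Anonymous (2026) has the larger term $KT^{1-\alpha}\log T$.

## 7 CONCLUSION

For nonstationary services, the price of waiting is the value of optimally stopping a random walk discounted by the latency kernel. With latency quotes, it is the value of stopping at the best fixed time. Two gaps remain. Our efficient algorithm does not attain the exact rate in all regimes. The dependence on widely dispersed prices is also unresolved when the budget is large.

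## A ANALYSIS FOR THE STRUCTURAL RESULTS

### A.1 Proof of Theorem 1

We have $\mathbb E|S_h|=\sqrt{2h/\pi}$, and $g_h\sqrt h\le\sqrt2\,\phi_j$ for $2^j\le h<2^{j+1}$. This proves the first claim.

For any $\tau\le H$,
$$g_\tau|S_\tau|\le\max_{j\le J}\ g_{2^j}\max_{h\le2^{j+1}}|S_h|.$$
Recall that $\Pr(\max_{h\le n}|S_h|>x)\le2e^{-x^2/(2n)}$. Since $\Gamma^2\ge\phi_j^2(1+\log k(j))$, the right side exceeds $z\Gamma$ with probability at most $2\sum_k(ek)^{-z^2/4}$. This is at most $4e^{-z^2/4}$ for $z\ge3$. Integration gives $\mathrm{Am}_g(H)\lesssim\Gamma$.

Conversely, fix $k$, and let $n_1<\dots<n_k$ be the times $2^j$ with $k(j)\le k$. Define $z$ by $\Pr(|S_1|\ge z)=1/(k+1)$, so that $z\gtrsim\sqrt{1+\log k}$. Stop at the first $n_l$ with $|S_{n_l}|\ge z\sqrt{n_l/2}$, or at $H$ if there is none.

Given the walk up to $n_{l-1}$, where $n_0=0$, the variable $S_{n_l}$ is Gaussian with variance at least $n_l/2$. Each trial therefore succeeds with conditional probability at least $1/(k+1)$. Some trial succeeds with probability at least $1-(k/(k+1))^k\ge1/2$, and then the payoff is at least $\phi_{(k)}z/\sqrt2$. ∎

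### A.2 Proof of Proposition 1

(1) Among optimal benchmark mixtures, choose $x$ with the least delayed mass. Moving mass from $(i,\mathtt{Del})$ to $(i,\mathtt{Imm})$ never lowers the value. So either $x$ has no delayed mass or its budget constraint binds. In both cases its delayed mass is at most $\theta$.

A request with lag above $2^{J+1}$ is worth at most $g_H$. Reduction thus lowers the value of $x$ by at most $1+\theta Tg_H$. Since $g_H\sqrt H\le\sqrt2\phi_{(1)}$ and $H\ge T/(2m)$, we have $Tg_H\le2\phi_{(1)}\sqrt{mT}$.

If $b=0$, then $x\in\mathcal P$. Otherwise, multiply each $x_a$ by $(1-C_a/\beta)_+$ and move the removed mass to $(1,\mathtt{Del})$. That mass is at most $b/\beta=T^{-1/2}$. The new mixture lies in $\mathcal P$ and loses at most $\sqrt T$.

(2) Assume $b>0$. An open round costs at most $\beta\le Q_t$, so the credit stays nonnegative and the policy is paced.

Consider the potential $e^{-Q_t/\beta}$, which starts at one. In an open round, $e^z\le1+z+z^2$ on $[0,1]$ shows that the conditional mean of $e^{C_{A_t}/\beta}$ is at most $1+b/\beta\le e^{b/\beta}$. The potential therefore does not increase in expectation. In a closed round it falls by at least $e^{-1}(1-e^{-1/\sqrt T})\ge1/(6\sqrt T)$. The claim follows because the potential is nonnegative. ∎

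## B REGRET ANALYSIS

### B.1 A weighted maximal inequality

The next lemma bounds the total payoff of many options written on one supermartingale. Its essential feature is that the size $W$ of the weights and the option value $\Gamma$ enter additively. The proof combines a Hardy–Littlewood covering argument, a self-normalized supermartingale (Bercu & Touati, 2008), and a union bound over dyadic scales (Darling & Robbins, 1967).

**Lemma 1** (Overlapping options)**.** *Let $(Y_t)_{t\ge1}$ be a $[0,1]$-valued supermartingale for a filtration $(\mathcal G_t)$, constant from time $T+1$ on, with $\mathbb EY_1\le\epsilon$. Let $W\ge1$ be an integer. Let $w_t\in[0,W]$ be adapted, with $\mathbb E[w_{t+1}\mid\mathcal G_t]\le1$ and $w_t=0$ for $t>T$. Put $n=\mathbb E\sum_tw_t$ and*
$$\Omega_t=\max_{j\le J}\ g_{2^j}\max_{1\le h\le2^{j+1}}(Y_t-Y_{t+h})_+ .$$
*Then*
$$\mathbb E\sum_tw_t\Omega_t\lesssim(\sqrt W+\Gamma)\sqrt{n\epsilon}.$$
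*If the outer maximum is restricted to a single $\mathcal G_{t+1}$-measurable index $j_t$, then $\Gamma$ can be replaced by $\phi_{(1)}$.*

*Proof.* Assume $n,\epsilon>0$, since otherwise the claim is trivial. For $s\ge2$, define
$$\delta_s=Y_{s-1}-Y_s,\qquad\mu_s=\mathbb E[\delta_s\mid\mathcal G_{s-1}]\ge0,\qquad\xi_s=\delta_s-\mu_s,$$
and the energy $e_s=\mu_s+\xi_s^2+\mathbb E[\xi_s^2\mid\mathcal G_{s-1}]$.

Telescoping gives $\mathbb E\sum\mu_s\le\epsilon$. The identity $\delta_s^2=Y_s^2-Y_{s-1}^2+2Y_{s-1}\delta_s$ gives $\mathbb E\sum\xi_s^2\le\mathbb E\sum\delta_s^2\le3\epsilon$. Hence $\mathbb E\sum e_s\le7\epsilon$.

Write $V(t,h)=\sum_{t<s\le t+h}e_s$. Fix an integer $r\ge1$ and set $v=re^r\epsilon/n$. Call round $t$ *busy* if $V(t,h)>v(h+W)$ for some $h\ge1$.

*Step 1: busy rounds carry little weight.* Call $t$ *crowded* if $\sum_{t<s<t+W}w_s>(r+2)W$. By convexity,
$$\mathbb E[e^{w_s/W}\mid\mathcal G_{s-1}]\le1+(e-1)/W\le e^{2/W}.$$
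Markov's inequality gives $\Pr(t\text{ crowded}\mid\mathcal G_t)\le e^{-r}$. So crowded rounds have expected total weight at most $ne^{-r}$.

Among any $W$ consecutive rounds, the uncrowded ones have total weight at most $(r+3)W$. To see this, apply the definition to the first uncrowded one. An interval of length $h$ therefore has uncrowded weight at most $(r+3)(h+W)$.

Cover the busy rounds greedily: take the first uncovered busy $t$, choose a witness $h$, and cover $[t,t+h)$. The chosen intervals are disjoint, so $\sum(h+W)\le\sum_se_s/v$. Consequently,
$$\mathbb E\sum_tw_t\mathbf 1\{t\text{ busy}\}\le ne^{-r}+7(r+3)\epsilon/v\le29ne^{-r}.\tag{4}$$

*Step 2: other rounds have small payoffs.* For all real $x$, we have $e^{x-x^2/2}\le1+x+x^2/2$. Hence, for $\lambda>0$,
$$\exp\Big(\sum_{t<s\le t+h}\big[\lambda\xi_s-\tfrac{\lambda^2}2\big(\xi_s^2+\mathbb E[\xi_s^2\mid\mathcal G_{s-1}]\big)\big]\Big)$$
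is a supermartingale in $h$. Given $N\ge1$ and $z\ge1$, put $U=v(N+W)$ and $\lambda=\sqrt{2z/U}$. By Ville's inequality, outside an event of conditional probability at most $e^{-z}$ given $\mathcal G_t$,
$$\sum_{t<s\le t+h}\xi_s\le z/\lambda+\lambda V(t,h)/2\quad\text{for all }h.$$
If $t$ is not busy and $h\le N$, the right side is at most $\sqrt{2zU}$, and the corresponding sum of the $\mu_s$ is at most $U$. Since also $Y_t-Y_{t+h}\le1$,
$$\max_{h\le N}(Y_t-Y_{t+h})\le\sqrt{2zU}+\min\{1,U\}\le3\sqrt{zv(N+W)}.\tag{5}$$

Apply (5) once with $N=W$ and $z=r$. This bounds all terms of $\Omega_t$ with $2^{j+1}\le W$ by $3\sqrt{2rvW}$. For each remaining $j$, apply it with $N=2^{j+1}$ and $z=r+2\log k(j)$. That term is at most
$$3\phi_j\sqrt{8rv(1+\log k(j))}\le9\Gamma\sqrt{rv}.$$
The exceptional probabilities sum to at most $e^{-r}(1+\pi^2/6)$. With $y_r=9(\sqrt W+\Gamma)\sqrt{rv}$, we obtain
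$$\Pr(t\text{ not busy},\ \Omega_t>y_r\mid\mathcal G_t)\le3e^{-r}.\tag{6}$$

*Step 3: summation.* By (4) and (6), $\mathbb E\sum_tw_t\mathbf 1\{\Omega_t>y_r\}\le32ne^{-r}$, where $y_r=9re^{r/2}(\sqrt W+\Gamma)\sqrt{\epsilon/n}$. Therefore
$$\mathbb E\sum_tw_t\Omega_t\le ny_1+32n\sum_{r\ge1}e^{-r}y_{r+1}\lesssim(\sqrt W+\Gamma)\sqrt{n\epsilon}.$$

For the last assertion, only Step 2 changes. The application with $N=W$ handles the case $2^{j_t+1}\le W$ and also bounds $Y_t-Y_{t+1}$. In the other case, condition on $\mathcal G_{t+1}$ and start the exponential supermartingale at $t+1$, with $N=2^{j_t+1}$ and $z=r$. Outside an event of probability at most $e^{-r}$, a round that is not busy has $g_{2^{j_t}}(Y_{t+1}-Y_{t+h})\le6\phi_{(1)}\sqrt{rv}$ for all $1\le h\le N$. Thus (6) holds with $\phi_{(1)}$ in place of $\Gamma$. ∎

### B.2 Regret as an option payoff

Draw a reduced table $\omega$ from the prior. Then draw $A^*\sim y(\omega)$, independently of the learner's randomization. For $t>T$, set $\mathcal F_t=\sigma(\omega,A_1,\dots,A_T)$ and $P_t=y(\omega)$. For every $t$ we then have $P_t(a)=\Pr(A^*=a\mid\mathcal F_t)$.

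Let $Z_t=P_t(A^*)$, which is positive almost surely. Let $\mathcal G_t=\sigma(\mathcal F_t,A_t,A^*)$, omitting $A_t$ when $t>T$. For $t\le T$, put $L_t=L_t(A_t)$ and $w_t=o_t\mathbf 1\{A_t=A^*\}/Z_t$.

**Lemma 2** (Option representation)**.** *The process $1/Z_t$ is a $(\mathcal G_t)$-supermartingale. For $t\le T$,*
$$\mathbb E\big[o_t(\bar X_t(A^*)-\bar X_t(A_t))\big]\le\mathbb E\Big[w_t\,\bar X_t(A_t)\Big(1-\frac{Z_t}{Z_{t+L_t}}\Big)\Big],$$
*where the integrand on the right is zero if $L_t=\infty$.*

*Proof.* With the convention $0/0=0$, every $s$ and $a$ satisfy
$$\mathbb E\big[\mathbf 1\{A^*=a\}/P_s(a)\mid\mathcal F_s\big]\le1.\tag{7}$$
Given $\mathcal F_t$, the action $A_t$ is independent of $(\omega,A^*)$. It is also $\mathcal F_{t+1}$-measurable. So when $P_t(a)>0$,
$$\mathbb E[1/Z_{t+1}\mid\mathcal F_t,A_t,A^*=a]=\frac{\mathbb E[\mathbf 1\{A^*=a\}/P_{t+1}(a)\mid\mathcal F_t,A_t]}{P_t(a)}\le\frac1{P_t(a)}.$$
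This proves the first claim.

In an open round, $A_t=A^*$ has probability $Z_t$ given $(\mathcal F_t,\omega,A^*)$. Hence $\mathbb E[w_t\bar X_t(A_t)]=\mathbb E[o_t\bar X_t(A^*)]$.

For finite $h$, the variable $o_t\bar X_t(a)\mathbf 1\{A_t=a,L_t=h\}$ is nonnegative and $\mathcal F_{t+h}$-measurable. Apply (7) at $s=t+h$ and sum over $a$ and $h$. This gives
$$\mathbb E[w_t\bar X_t(A_t)Z_t/Z_{t+L_t}]\le\mathbb E[o_t\bar X_t(A_t)].$$
Subtracting proves the second claim. ∎

### B.3 Proof of Theorem 2

Closed rounds contribute at most $6\sqrt T$ by Proposition 1. We split the open rounds by the mode of $A^*$ and the size of $Z_t$.

Fix a mode and let $E$ be the event that $A^*$ has this mode. For $W\in\{1,2,4,\dots\}$, define
$$\chi_t=o_t\mathbf 1_E\mathbf 1\{W\le1/Z_t<2W\},\qquad Y_t=\mathbf 1_E\min\{1,1/(2WZ_t)\}.$$
By Lemma 2, $Y_t$ is a supermartingale. If $\chi_t=1$, then $Y_t\ge1/2$, and $Y_s/Y_t=Z_t/Z_s$ whenever $Z_s\ge Z_t$. Hence $1-Z_t/Z_s\le2(Y_t-Y_s)_+$ for all $s$.

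A request of class $j$ has lag at most $2^{j+1}$ and value at most $g_{2^j}$. So this mode and level contribute at most $2\,\mathbb E\sum_t\chi_tw_t\Omega_t$ to the bound in Lemma 2.

The weights $\chi_tw_t$ are adapted and at most $2W$. Their conditional mean given $\sigma(\mathcal F_t,A^*)\supseteq\mathcal G_{t-1}$ is $\chi_t\le1$. Put $n_W=\mathbb E\sum_t\chi_t$ and $\epsilon_W=\mathbb EY_1$. Lemma 1 bounds the contribution by a constant times
$$(\sqrt W+\Gamma)\sqrt{n_W\epsilon_W}.$$
For the immediate mode all lags equal one. We then apply Lemma 1 with $J=0$, and the term $\Gamma$ can be dropped.

Each mode has $K$ actions, so $\mathbb E[\mathbf 1_E/Z_t]\le K$ by (7). This gives $n_W\le T\min\{1,K/W\}$ and $\epsilon_W\le\min\{1,K/W\}$. Summing two geometric series,
$$\sum_W\sqrt{Wn_W\epsilon_W}\le\sqrt T\sum_W\sqrt W\min\{1,K/W\}\lesssim\sqrt{KT}.$$

For the delayed mode, $P_t\in\mathcal P$ gives three further facts: $\epsilon_W\le\theta'$, $\sum_Wn_W\le\theta'T$, and $n_W=0$ unless $2W>1/\theta'$. At most $\log_2K+2$ levels lie in $(1/(2\theta'),K/\theta']$. Applying Cauchy–Schwarz to these levels yields
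$$\sum_W\sqrt{n_W\epsilon_W}\le\theta'\sqrt{T(\log_2K+2)}+\sqrt T\sum_{W>K/\theta'}\frac KW\lesssim\theta'\sqrt{T\log K}.$$
Finally, $\theta'\le\theta+T^{-1/2}$ and $\Gamma\sqrt{\log K}\lesssim\sqrt{H\log K}\lesssim\sqrt T$. With Theorem 1, this proves the Bayesian bound.

Now consider the zero-sum game between deterministic paced policies using reduced feedback and reduced tables, with payoff $\overline{\mathrm{Reg}}$. Both strategy sets are finite. For each prior, Algorithm 1 is a mixture of such policies. Von Neumann's minimax theorem gives a single mixture that satisfies the bound on every reduced table. Proposition 1(1) transfers it to all tables. ∎

### B.4 Proof of Theorem 3

Fix a table and $y\in\mathcal P$. Let $\mathbb E_t$ denote expectation given $A_1,\dots,A_{t-1}$. In an open round, suppressing the indices $j$ and $t$,
$$\langle q-y,\mathbb E_t\hat\ell\rangle+u\langle p-y,I\rangle\ \ge\ \sum_a\min\{p_a,q_a\}\ell_a-\langle y,\ell\rangle+u\sum_a(p_a-q_a)_+\ \ge\ \langle p-y,\ell\rangle.$$
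The first inequality uses $p_a/\max\{p_a,q_a\}\le1$, and the second uses $\ell_a\le u$. Also, $\sum_j\langle p_t-y,\ell_t^j\rangle=\langle y-p_t,\bar X_t\rangle$. Hence the expected regret against $y$ over open rounds is at most
$$\mathbb E\sum_t\langle p_t-y,f_t\rangle+\sum_j\mathbb E\sum_t\langle q^j_t-y,\hat\ell^j_t\rangle.$$

Entropic follow-the-regularized-leader has regret at most $\eta^{-1}\log2K+\eta\sum_t\|f_t\|_\infty^2$ (Shalev-Shwartz, 2012). So the first sum is at most $2(\sum_ju_j)\sqrt{T\log2K}$.

For each follower we use the look-ahead argument of György & Joulani (2021). Let $\tilde q_t\propto\exp(-\eta_j\sum_{s\le t}\hat\ell_s)$. The be-the-leader inequality gives $\sum_t\langle\tilde q_t-y,\hat\ell_t\rangle\le\eta_j^{-1}\log2K$. Since losses are nonnegative, $\tilde q_t(a)\ge q_t(a)(1-\eta_j\sum_{t-h_j<s\le t}\hat\ell_s(a))$. Thus
$$\sum_t\langle q_t-y,\hat\ell_t\rangle\le\frac{\log2K}{\eta_j}+\eta_j\sum_t\sum_{t-h_j<s\le t}\sum_aq_t(a)\hat\ell_s(a)\hat\ell_t(a).$$

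The vector $q_t$ is determined by $A_1,\dots,A_{t-h_j}$, and $\mathbb E_s\hat\ell_s(a)\le2u_j$ for every $s$. So each term with $s<t$, summed over $a$, has expectation at most $4u_j^2$. The term $s=t$ has expectation at most $2u_j^2(2K+1)$, because $p_aq_a\le\max\{p_a,q_a\}^2$. The follower's expected regret is therefore at most $4u_j\sqrt{(h_j+K)T\log2K}$.

Finally, $h_{j_0}\le4K$, and $u_j\sqrt{h_j+K}\le\sqrt3\,\phi_j$ for $j>j_0$. Summing over followers and applying Proposition 1 completes the proof. ∎

## C LOWER BOUND ANALYSIS

### C.1 Truncating the option

Backward induction gives an optimal stopping rule $\tau$ for $\mathrm{Am}_g(H)$. The payoffs and continuation values are even functions of $S_h$, so we take $\tau$ invariant under $S\mapsto-S$.

**Lemma 3.** *This rule satisfies $\mathbb E[g_\tau\min\{|S_\tau|,\sqrt H\}]\ge\mathrm{Am}_g(H)/36$.*

*Proof.* Doob's inequality and $\mathrm{Am}_g(H)\ge\sqrt{2/\pi}\,\phi_{(1)}$ give
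$$\mathbb E[g_\tau S_\tau^2]\le\sum_{j\le J}4\cdot2^{j+1}g_{2^j}\le28\phi_{(1)}\sqrt H\le36\,\mathrm{Am}_g(H)\sqrt H.$$
For $x\ge0$,
$$18\min\{x,\sqrt H\}\ge\min\{x,18\sqrt H\}\ge x-\frac{x^2}{72\sqrt H}.$$
Set $x=|S_\tau|$, multiply by $g_\tau$ and take expectations. ∎

### C.2 Proof of Theorem 4

With all delays zero, the two modes have equal values and the problem is an ordinary adversarial bandit. Its minimax regret is at least $\sqrt{KT}/20$ for $T\ge K$ (Auer et al., 2002, Theorem 5.1). It remains to prove the second term when $b<c$.

**Construction.** Split time into $m$ segments of length $H$. Give each arm a type in $\{-1,+1\}$ in each segment, so that all $2^m\le K$ type vectors occur. Any remaining rounds form additional, possibly incomplete, segments in which all types are $+1$.

Each segment has its own independent standard normal variables $\zeta_1,\dots,\zeta_{2H}$. For its $t$-th round, apply the rule $\tau$ to the walk
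$$S^{(t)}_h=\zeta_t+\dots+\zeta_{t+h-1}.$$
Let $\tau_t$ be the stopping time and $s_t$ the sign of the stopped walk.

Raw rewards are constant: $R_{i,t}=r_i:=\min\{1,c_i/c\}$. Put $\rho=c_{\min}/c=\min_ir_i$. In round $t$, arm $i$ has delay $\tau_t-1$ if its type equals $s_t$ and an independent coin of bias $\rho/r_i$ succeeds. Otherwise its delay is infinite. The whole table is drawn before play.

**The learner.** A request from round $s$ of the current segment can be answered before decision $t$ only if $\tau_s\le t-s$. This event, and the feedback on it, depend only on $\zeta_s,\dots,\zeta_{t-1}$ and that request's coin. The outcomes of round $t$ depend only on $\zeta_t,\zeta_{t+1},\dots$ and new coins. They are therefore independent of the learner's history.

By symmetry, every delayed action has conditional mean $q=\rho\,\mathbb E[g_\tau]/2$. An immediate action has value $r_i\le q+(1-q)r_i\le q+(1-q)c_i/c$. So every feasible policy has expected total value at most
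$$Tq+(1-q)B/c.\tag{8}$$

**The benchmark.** In each of the first $m$ segments, let $\kappa$ be the sign of $\zeta_1+\dots+\zeta_{2H}$. Let $i^*$ be the first arm whose type equals $\kappa$ in all of these segments. Its expected delayed value in round $t$ of such a segment is
$$\rho\,\mathbb E\big[g_{\tau_t}(1+s_t\kappa)/2\big]=q+\tfrac\rho2\,\mathbb E[g_{\tau_t}s_t\kappa].$$
Given the walk $S^{(t)}$ up to $\tau_t$, the other variables of the segment sum to a centered Gaussian of variance $2H-\tau_t$. The conditional mean of $s_t\kappa$ is the probability that this Gaussian has absolute value below $|S^{(t)}_{\tau_t}|$. Hence
$$\mathbb E[g_{\tau_t}s_t\kappa]\gtrsim\mathbb E\big[g_\tau\min\{1,|S_\tau|/\sqrt H\}\big].\tag{9}$$
By Lemma 3, the right side is at least $\mathrm{Am}_g(H)/(36\sqrt H)$. In the remaining rounds, $i^*$ has expected delayed value $q$. Its expected total is thus $Tq+G$, where
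$$G\gtrsim\rho\,m\sqrt H\,\mathrm{Am}_g(H)\gtrsim\rho\,\mathrm{Am}_g(H)\sqrt{T\log K}.$$

Put weight $b/c$ on an immediate action of price $c$, which has value one. Put the remaining weight on $(i^*,\mathtt{Del})$. This mixture is affordable, and its expected value exceeds (8) by $(1-b/c)G$. Some table in the support has at least this regret. ∎

### C.3 Proof of Corollary 1

The rate statements follow from Theorems 2 and 4. Use $c=c_{\min}$ when $b\le c_{\min}/2$, and $c=c_{\max}$ otherwise.

By Theorem 1, it remains to show that $\Gamma$ is bounded in $H$ exactly when (3) holds. If $\Gamma\le M$ for all $H$, then every partial sum in (3) with $\lambda=2M^2$ is at most $\sum_k(ek)^{-2}$.

Conversely, suppose (3) holds. By dominated convergence, the sum is at most $1/e$ for some larger $\lambda$. Then $k\exp(-\lambda/\phi_{(k)}^2)\le1/e$ for all $H$ and $k$, which gives $\Gamma^2\le\lambda$. ∎

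### C.4 Proof of Theorem 5

With quotes, the class $j_t$ of request $t$ is $\mathcal G_{t+1}$-measurable. Set $j_t=0$ if the reduced lag is infinite. Lemma 2 is unchanged. Repeating Appendix B.3 with the last assertion of Lemma 1 replaces $\Gamma$ by $\phi_{(1)}\asymp\mathrm{Eu}_g(H)$. This proves the upper bound.

For the lower bound, let $B=0$ and let $h$ attain $\mathrm{Eu}_g(H)$. Use the segments, types and signs of Appendix C.2 with $\tau\equiv h$. Give every request delay $h-1$, and let $R_{i,t}$ indicate that the type of arm $i$ equals $s_t$.

The quotes are constant, and the outcomes of each round are again independent of the learner's history. The learner thus earns $g_h/2$ per round in expectation. By (9), arm $i^*$ exceeds this by at least a constant times $g_h\sqrt{h/H}$ in each of $mH$ rounds. The regret is therefore $\gtrsim\mathrm{Eu}_g(H)\sqrt{T\log K}$. The zero-delay bound $\sqrt{KT}/20$ is unaffected by quotes. ∎
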